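# What Byzantine Agents Gain from Foresight in Distributed Min-Max Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Byzantine-robust min-max learning treat each sample as unknown to the adversary until it is used. We ask what happens when the adversary holds $I$ bits of advance information about the samples. With $M$ agents, $B=\alpha M$ of them Byzantine, and $N$ samples in total, the optimal dimension-free duality gap is of order $\big(B^{1/3}(B+I)^{1/6}+\alpha\sqrt{B+I}\big)/\sqrt N$ for $I$ up to order $\sqrt N$. The answer separates games from minimization. For a fixed number of agents with $T$ samples each, the optimal error is $(1+I)^{1/2}/\sqrt T$ for smooth convex-concave games and $(1+I)^{1/4}/\sqrt T$ for smooth convex minimization. In games, about $\sqrt T$ bits do as much harm as full knowledge of the data. A secret, trusted data set at the server also acts differently in the two problems. In minimization it can be combined with the agents' data to beat the rate that either source gives in games. In games, no combination improves on the better source used alone.

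## I. Introduction

Let $\mathcal X,\mathcal Y$ be compact convex sets, and let $f$ be smooth and convex-concave on $\mathcal Z=\mathcal X\times\mathcal Y$. The quality of $z=(x,y)$ as a saddle point is measured by the duality gap
$$\phi(z)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).$$
Adibi, Mitra, Pappas and Hassani [1] study a server that makes $\phi$ small using stochastic gradients from $M$ agents, some of them Byzantine. Their bounds depend only logarithmically on the dimension, which they contrast with the covering argument of [5].

The key step, Lemma 3 of [1], conditions on the current iterate and treats the normal agents' next samples as i.i.d. Since Byzantine messages influence the iterate, this requires the adversary to know nothing about samples that have not yet been used. That is true of freshly drawn samples. It may fail for stored data.

**Objective.** We want to know *how the best attainable gap depends on the amount of advance information that the adversary holds, and whether a small trusted data set can undo the damage.*

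**Challenges.** An adversary with foresight can propose a bad point at which the normal agents' own samples report that nothing is wrong. In minimization this is limited by locality: two nearby proposals can be compared by integrating gradients along the short segment between them. Comparing two duality gaps requires best responses, which may lie anywhere. We must show that no algorithm can get around this.

**Contributions.**

- *Problem.* We measure foresight in bits. This interpolates between the model of [1] and an adversary who has read all the data.
- *Algorithm.* Teams of agents propose saddle points. The server trims the proposals by their estimated gaps and averages the rest.
- *Theoretical Results.* The algorithm is optimal up to absolute constants (Theorems 1 and 2). For a fixed number of agents, we determine the rate for games at every level of foresight, with or without trusted data. We also show that games are polynomially harder than minimization (Theorem 3).

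**Related Work.**

- *Byzantine-Robust Learning.* Fresh samples are used in [1] and [2] for min-max problems and variational inequalities, and in [3] for minimization. Adversaries who see the data are handled in [4], [5], [6] for minimization, with bounds polynomial in the dimension.
- *Adaptive and Oblivious Contamination.* The two are equivalent up to a factor in the sample size that grows with the domain [7], and they differ for mean testing [8]. We know of no published rates in terms of bits of foresight, or of a published separation of games from minimization in this setting.
- *Borrowed Ideas.* Scoring proposals and averaging the best ones is the idea of Zeno [9]. Small trusted data sets appear in [9], [10]. The union bound over advice is the description-length argument of [11], the median trick is from [12], and the minimum-diameter rule is from [13]. Our lower bound uses a direction that no sample penalizes [14], [15], random hidden directions with rarely informative samples [16], and the augmented Lagrangian [17].

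## II. Problem Formulation

Write $F=[\nabla_xf;-\nabla_yf]$, and let $D$ bound the diameter of $\mathcal Z$.

**Assumption 1.** The operator $F$ is $L$-Lipschitz and $\|F\|\le LD$ on $\mathcal Z$. For every $z\in\mathcal Z$, the oracle satisfies $\mathbb E\,g(z;\xi)=F(z)$ and $\mathbb E\|g(z;\xi)-F(z)\|^2\le\sigma^2$.

The bound on $\|F\|$ is automatic when some saddle point is interior. The gap $\phi$ is convex, nonnegative and $2LD$-Lipschitz, and it is at most $2LD^2$. *Minimization* is the case $\mathcal Y=\{0\}$, where $\phi$ is the excess risk.

Each of the $M$ agents has $T$ i.i.d. samples, and $N=MT$. The server has $n_0\ge0$ further *trusted* samples. A set $\mathcal B$ of at most $B=\alpha M$ agents, fixed before the samples are drawn, is Byzantine. Throughout,
$$1\le B\le M/16,\qquad \kappa:=LD/\sigma\ge1,\qquad T\ge\max\{2,\kappa^6\},\qquad n_0\le N/B .$$

The server may be randomized and works in rounds. A query names a sample $\xi$ and a point $z\in\mathcal Z$, and a normal owner returns $g(z;\xi)$. Samples may be reused, up to $N^2$ queries in total.

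Byzantine replies are arbitrary. They may depend on the instance, the adversary's coins, the transcript, and all samples queried up to and including the current round. They may also depend on an *advice* string of $I$ bits, which is any function of the instance, the adversary's coins and all the agents' samples. The advice does not depend on the trusted samples. The adversary of [1] has $I=0$, and $I=\infty$ means full knowledge of the agents' data.

**Problem 1.** Find the smallest bound on $\mathbb E\,\phi(\hat z)$ that a server can guarantee for its output $\hat z$, over all dimensions, instances and adversaries.

We call this bound the minimax error. The letters $c,C$ denote positive absolute constants, and $N/0=T/0=\infty$.

## III. Validated Extra-Gradient

Put $\Delta(s)=LD^2/s+\sigma D/\sqrt s$. Note that $\Delta(s)\le C\sigma D/\sqrt s$ when $s\ge\kappa^2/2$. We use three routines, each with a budget of $\lfloor s\rfloor$ samples. If the budget is too small to run a routine, it returns an arbitrary point or the estimate zero, and its guarantee holds trivially.

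**Solve** runs stochastic extra-gradient with a constant step and averages the mid-points. By Juditsky, Nemirovski and Tauvel [18, Corollary 1], a step of order $\min\{1/L,\,D/(\sigma\sqrt s)\}$ gives expected duality gap at most $C\Delta(s)$.

**Diff** estimates $f(z')-f(z)$ for fixed $z,z'$. It averages stochastic directional derivatives at equally spaced points of the segment, using one sample per point. Its root-mean-square error is at most
$$C\big(L\|z'-z\|^2/s+\sigma\|z'-z\|/\sqrt s\big)\le C\Delta(s)\,\|z'-z\|/D. \tag{1}$$

**Gap** estimates $\phi(z)$ for fixed $z=(x,y)$. With half its budget, it applies Solve to the game $(x',y')\mapsto f(x',y)+f(x,y')$. The duality gap of this game at $(x',y')$ is $\phi(z)-[f(x,y')-f(x',y)]$. With the other half, it estimates the bracket by Diff. Its mean absolute error is therefore at most $C\Delta(s)$.

Each agent's samples are split into two halves. Given an integer $U_0\ge16B$, the second halves are divided into disjoint *panels*:

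- If $U_0\le M$, we form $U_0$ groups of $\lfloor M/U_0\rfloor$ agents.
- Otherwise, we cut each agent's second half into $\lceil U_0/M\rceil$ equal pieces.

In both cases there are $U\in[U_0,2U_0]$ panels. Each has at least $\lfloor cN/U_0\rfloor$ samples, and at most $U/4$ involve a Byzantine agent.

**Algorithm 1: Validated Extra-Gradient (VEG)**

1. Set $m=\min\{M,\lceil2B^{2/3}(B+I)^{1/3}\rceil\}$ and form $m$ disjoint teams of $\lfloor M/m\rfloor$ agents.
2. Run Solve on the pooled first halves of each team, obtaining $z_1,\dots,z_m\in\mathcal Z$.
3. Form panels with $U_0=16(B+I)$ and run Gap for every $z_i$ on every panel. The score of $z_i$ is the median over the panels.
4. Discard the $B$ proposals with the highest scores and output the average of the rest.

## IV. Performance Guarantees

Define
$$\mathcal R(I)=\frac{\sigma D}{\sqrt N}\Big(B^{1/3}(B+I)^{1/6}+\alpha\sqrt{B+I}\Big).$$

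**Theorem 1.** Under Assumption 1, if $I\le\kappa\sqrt N$, then VEG guarantees $\mathbb E\,\phi(\hat z)\le C\,\mathcal R(I)$.

**Theorem 2.** Let $H=\min\{I,\ N/n_0,\ \kappa\sqrt N\}$. For every server there are a game satisfying Assumption 1, in dimension $O(N^8)$, and an adversary such that
$$\mathbb E\,\phi(\hat z)\ge c\,\mathcal R(H).$$
The same holds for minimization with the bound $c\,\sigma D\,(\sqrt B+\alpha H^{1/4})/\sqrt N$.

**Discussion.** Without trusted data, the minimax error for games is $\Theta(\mathcal R(I))$ for all $I\le\kappa\sqrt N$. There are three regimes. Up to one bit per Byzantine agent is harmless, and the rate is $\sigma D\sqrt{\alpha/T}$. From there to $I\approx B/\alpha^3$, the error grows like $I^{1/6}$. Beyond that it grows like $I^{1/2}$. The next theorem shows that this last regime separates games from minimization.

**Theorem 3.** Fix $M$, let $n_0\le T$, and put $K=\min\{1+I,\ T/n_0\}$. Up to factors depending only on $M$, the minimax error is
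$$\frac{\sigma D}{\sqrt T}\,\min\{K,\kappa\sqrt T\}^{1/2}\quad\text{for games,}$$
$$\frac{\sigma D}{\sqrt T}\,K^{1/4}\quad\text{for minimization, when }K\le\kappa\sqrt T.$$

**Discussion.** Treat $L,\sigma,D$ as constants, and first let $n_0=0$. A single Byzantine agent with $\sqrt T$ bits forces a gap of order $T^{-1/4}$, exactly as if it had read every sample. Minimization still has rate $T^{-3/8}$ against this adversary.

Now let $I=\infty$. The rate for games is $\min\{n_0^{-1/2},T^{-1/4}\}$, so it is optimal to ignore one of the two data sources. For $\sqrt T\le n_0\le T$, the rate for minimization is $(n_0T)^{-1/4}$, so the effective sample size is the geometric mean of the two sizes.

**Remark 1** (Comments on the oracle). We bound the total variance, which is weaker than the coordinate-wise condition of [1]. Our upper bounds therefore cover that noise model, whereas our lower bounds are for the total-variance model. The hard oracle is not claimed to be the gradient of a convex-concave sample function. Samples are reused only across proposals. For fixed $M$ each proposal can have its own samples, so Theorem 3 also holds with one query per sample.

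**Remark 2** (Comments on confidence). Following one randomly chosen agent gives error $O(T^{-1/2})$ with probability close to $1-\alpha$. Since $\phi$ is bounded, Theorem 3 shows that when $K\to\infty$, no server attains this accuracy with the probability $1-1/T$ used in [1].

## V. Proofs of the Main Results

### A. The upper bound

**Lemma 1.** Suppose a first phase, which queries only first halves, determines numbers $\psi_1,\dots,\psi_m$ and scales $\ell_1,\dots,\ell_m>0$. Suppose that for each fixed outcome of this phase, a panel of normal agents estimates $\psi_i$ with mean absolute error at most $\ell_i$. If $U_0\ge I+\log_2m$, then the medians $\hat\psi_i$ satisfy
$$\mathbb E\max_i|\hat\psi_i-\psi_i|^2/\ell_i^2\le C.$$

*Proof.* Fix the adversary's coins and a string of $I$ bits, and run the first phase as if this string were the advice. The outcome is independent of the second halves. Given the outcome, the normal panels are independent.

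If a median errs by more than $t\ell_i$, then at least $U/4$ normal panels do so. By Markov's inequality, the latter happens for some $i$ with probability at most $m2^Ut^{-U/4}$, for $t\ge1$. A union bound over the $2^I$ strings gives at most $(256/t)^{U/4}$. Since $U\ge16$, this is at most $(256/t)^4$ for $t\ge256$. Integrating over $t$ proves the claim. ∎

*Proof of Theorem 1.* We have $2B\le m\le2(B+I)$. Let $E$ be the largest error of a score. Lemma 1 gives $\mathbb EE\le C\Delta(N/(B+I))$.

Fix a set $\mathcal D$ of exactly $B$ teams that contains every team with a Byzantine member. The number of retained proposals in $\mathcal D$ equals the number of discarded proposals outside $\mathcal D$. Pair them. In each pair, the gap of the retained proposal exceeds that of the discarded one by at most $2E$. By convexity,
$$\phi(\hat z)\le\frac1{m-B}\Big(\sum_{i\notin\mathcal D}\phi(z_i)+2BE\Big).$$
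The adversary has no influence on proposals outside $\mathcal D$, so each has expected gap at most $C\Delta(N/m)$. The standing assumptions give $B+I\le N/\kappa^2$. Hence
$$\mathbb E\,\phi(\hat z)\le\frac{C\sigma D}{\sqrt N}\Big(\sqrt m+\frac Bm\sqrt{B+I}\Big).$$
The claim follows from the choice of $m$, which gives $B/m\le\alpha+(B/(B+I))^{1/3}$. ∎

### B. The lower bound

By rescaling, it suffices to work on unit balls with variance at most $C$, and with the norm and Lipschitz constant of $F$ at most $C\kappa$. We call the $N$ positions of the agents' samples *slots*. We begin with a standard two-point argument that needs no advice.

**Lemma 2.** The minimax error is at least $c\sqrt{B/N}$, even for minimization.

*Proof.* Let $p=B/(8N)$ and $p'=p/(1-p)$. Label the slots independently $+1,-1,0$ with probabilities $p,p,1-2p$. A slot with label $l$ replies $-l/\sqrt{p'}$ to every query.

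In world $s\in\{\pm1\}$, the Byzantine agents are those that own a label $-s$. Given this set, the normal labels are i.i.d., equal to $s$ with probability $p'$ and to $0$ otherwise. They form a valid oracle for $f(x)=-s\sqrt{p'}\,x$ on $[-1,1]$.

With probability at least $1/2$, at most $B$ slots are nonzero and all trusted labels are zero. Both worlds are then admissible and look identical. The excess risks of any point in the two worlds sum to $2\sqrt{p'}$. ∎

Lemma 2 proves Theorem 2 when $H\le2B$. From now on $2B<H\le N$.

The idea of the construction is as follows. To make progress, the server must combine certain vectors, called keys, that appear in rare samples. Byzantine agents supply forged keys that look like genuine ones. The maximizing player can punish the use of forged keys by moving in a secret direction $a$. At the points the server can find, this threat changes the gradient only slightly, and the advice suffices to hide the change.

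**Parameters.** For a number $\nu\in[B,H]$ chosen later, set
$$p=\frac\nu{8N},\quad\pi=\frac H{8N},\quad\beta=\frac1{\sqrt{2\nu}},\quad\Lambda=\sqrt{\frac{2\nu H}N},\quad\varepsilon=c_1\sqrt{\frac\nu N},$$
$$\tau=\frac{c_2}{N^2},\qquad\delta=\frac\tau{8N},\qquad J=2^{\lfloor H\rfloor},\qquad d=\lceil C_1N^8\rceil .$$
We take $c_1$ small, then $c_2$ small in terms of $c_1$, then $C_1$ large. Note that $\Lambda\le\sqrt2\,\kappa$, $\Lambda\beta=\sqrt{H/N}$ and $\Lambda\tau\le\varepsilon/100$.

**The game.** Take disjoint index sets $\mathcal K_0,\dots,\mathcal K_J$, each of size $\lceil N^2/\tau\rceil$. In the first factor of $\mathbb R^d\times\mathbb R^d$, draw independent $N(0,\mathrm{Id}/d)$ vectors $\vartheta$ and $e_k$, one for each index $k$. Draw a uniform unit vector $a$ in the second factor.

The *keys* are $v_k=\vartheta+e_k$. Those indexed by $\mathcal K_0$ are *genuine*, and $\bar v$ is their average. Put $\tilde v_k=v_k$ for genuine keys and $\tilde v_k=v_k+\beta a$ for all others. Define
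$$\mathcal C=\{r:\langle v_k,r\rangle\le\tau\ \ \forall k\},\qquad\tilde{\mathcal C}=\{r:\langle\tilde v_k,r\rangle\le\tau\ \ \forall k\},$$
$$f(x,y)=\Lambda\max_{r\in\tilde{\mathcal C}}\Big\{\langle r,x\rangle-\tfrac12\|r-y\|^2\Big\}-\varepsilon\langle\bar v,x\rangle. \tag{2}$$
Here $\mathcal X$ is the unit ball of $\mathbb R^{2d}$. We take $\mathcal Y=\mathcal X$ for games and $\mathcal Y=\{0\}$ for minimization.

The function $f$ is convex in $x$, being a maximum of affine functions. It is concave in $y$, being a partial maximum of a jointly concave function. The maximizer is the projection $\tilde r=\Pi_{\tilde{\mathcal C}}(x+y)$, and
$$F(z)=\Lambda[\tilde r;\,y-\tilde r]-[\varepsilon\bar v;\,0].$$

**The oracle.** A sample consists of the following independent parts:

- a mark, present with probability $p$;
- a uniform index $k\in\mathcal K_0$;
- variables $\chi_1,\dots,\chi_J$, each equal to $1-1/\pi$ with probability $\pi$ and to $1$ otherwise.

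Put $\zeta=(\varepsilon/p)v_k$ if the sample is marked, and $\zeta=0$ otherwise.

At a query $z$, let $r=\Pi_{\mathcal C}(x+y)$. Among the non-genuine keys, take one that maximizes $\langle v_k,r\rangle$, with ties broken by a fixed rule. Let $\mathcal K_{j(z)}$ be the set containing its index. The reply is
$$g(z;\xi)=\Lambda[\rho;\,y-\rho]-[\zeta;\,0],\qquad\rho=\tilde r+\chi_{j(z)}\,(r-\tilde r)\,\mathbf 1\{\|r-\tilde r\|\le4\beta\}. \tag{3}$$

Since $\mathbb E\chi_j=0$, the oracle is unbiased. If all keys have norm at most $2$, its variance is at most $32\Lambda^2\beta^2/\pi+4\varepsilon^2/p\le C$. The norm and Lipschitz constant of $F$ are then at most $C\Lambda\le C\kappa$, so the instance is admissible.

**The attacks.** The adversary simulates samples for its own slots. It uses one of two attacks.

1. The set $\mathcal B$ is a uniform set of $B$ agents. All their marked slots are *forged*.
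2. A uniform set of $B$ slots is marked by force, and these slots are *forged*. Their owners form $\mathcal B$.

In both cases $\mathcal B$ is independent of the samples.

The advice is the first $j^*$ such that $\chi_{j^*}=1$ in all $N$ slots, or $1$ if there is none. In the forged slots, the adversary replaces the keys by distinct keys from $\mathcal K_{j^*}$. For all its slots it replies by (3) with $\rho=r$.

Let $\mathcal E$ be the event that:

- such a $j^*$ exists;
- the $N$ indices drawn from $\mathcal K_0$ are distinct;
- every trusted sample is unmarked and has $\chi_{j^*}=1$.

We have $J(1-\pi)^N\ge2^{H/2}e^{-H/4}\ge1$ and $n_0(p+\pi)\le1/4$. Therefore $\mathbb P(\mathcal E)\ge(1-1/e)(1-\tau)\cdot\frac34\ge2/5$. The event $\mathcal E$ is independent of the instance, the agents' marks, the forged slots and the server's coins. We condition on it from now on.

**The ideal run.** Call the keys in marked slots *shown*. Let $\mathcal A$ be their index set, $n=|\mathcal A|$, and let $\mathcal F\subseteq\mathcal A$ index the forged ones. The *view* consists of the set of marked slots, the key vector in each, and the server's coins.

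The law of the shown vectors does not depend on which slots are forged. So, given the view, each shown key is forged with the same probability
$$q=\alpha\ \ \text{(attack 1)},\qquad q=B/n\ \ \text{(attack 2)}. \tag{4}$$

In the *ideal run*, every query is answered by (3) with $\rho$ replaced by the projection of $x+y$ onto $\{r:\langle v_k,r\rangle\le\tau\ \forall k\in\mathcal A\}$. The ideal run is a function of the view.

Let $W$ be the span of the shown keys and of the $x$- and $y$-parts of all ideal queries and of the ideal output. Then $\dim W\le3N^2$. Put
$$\hat\vartheta=\frac1{n+1}\sum_{k\in\mathcal A}v_k,$$
which is the conditional mean of $\vartheta$ given the shown keys. Let $\mathcal G$ be the event that:

- **(G1)** every entry of the Gram matrix of $\vartheta$ and all the $e_k$ is within $\delta$ of the corresponding entry of the identity matrix;
- **(G2)** the projections onto $W$ of $a$, of $\vartheta-\hat\vartheta$, and of every $v_k-\hat\vartheta$ with $k\notin\mathcal A$ have norm at most $\delta$.

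To bound its probability, fix all randomness other than $\vartheta$, the $e_k$ and $a$. The vectors in (G2) are then independent of the shown keys, and hence of $W$. Apart from $a$, they are centered Gaussians with covariance at most $2\,\mathrm{Id}/d$. Since $d\delta^2$ is a large multiple of $N^2$, Gaussian and spherical concentration show that each condition in (G1) and (G2) fails with probability at most $2e^{-cd\delta^2}$. There are $e^{O(N)}$ conditions, so $\mathbb P(\mathcal G^c)\le\tau^2$. Also, (G1) makes the instance admissible.

**Lemma 3.** On $\mathcal G$, the real run coincides with the ideal run.

*Proof.* By induction, it suffices to check the replies to the ideal queries. Take one, put $w=x+y$, and let $r$ be the ideal projection. The optimality conditions give
$$w-r=\sum_{k\in\mathcal A}\lambda_kv_k,\qquad\lambda_k\ge0,$$
with $\lambda_k=0$ unless $\langle v_k,r\rangle=\tau$. Thus $r\in W$. Since $0$ is feasible, $\|r\|$ and $\|w-r\|$ are at most $2$. Taking the inner product with $\vartheta$ and using (G1) gives $\sum_k\lambda_k\le3$.

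For $k\notin\mathcal A$, (G2) yields
$$\langle v_k,r\rangle\le\langle\hat\vartheta,r\rangle+2\delta\le\frac n{n+1}\tau+2\delta\le\tau-2\delta. \tag{5}$$
Hence $r=\Pi_{\mathcal C}w$, and the Byzantine replies are the ideal ones.

It remains to show that $\rho=r$ in (3). Let $t=\langle a,r\rangle$, so that $|t|\le2\delta$. There are two cases, according to the key that defines $j(z)$.

*That key is not shown.* Then $\langle v_k,r\rangle\le\tau-2\delta$ for every non-genuine key. It follows that $r\in\tilde{\mathcal C}$ and that $\lambda$ is supported on genuine keys. So $r$ satisfies the optimality conditions for projection onto $\tilde{\mathcal C}$, and $\rho=\tilde r=r$.

*That key is shown.* Then $j(z)=j^*$, so $\chi_{j(z)}=1$. Since $a$ is orthogonal to all keys, $\langle\tilde v_k,r-ta\rangle=\langle v_k,r\rangle$ for every $k$. The optimality conditions therefore give
$$r-ta=\Pi_{\tilde{\mathcal C}}\Big(r-ta+\sum_{k\in\mathcal A}\lambda_k\tilde v_k\Big)=\Pi_{\tilde{\mathcal C}}\Big(w-ta+\beta\sum_{k\in\mathcal F}\lambda_k\,a\Big).$$
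Projections are nonexpansive, so $\|r-\tilde r\|\le2|t|+3\beta\le4\beta$. Again $\rho=r$. ∎

Let $\hat z=(\hat x,\hat y)$ be the ideal output. For $k\in\mathcal A$, put $\gamma_k=\langle v_k-\hat\vartheta,\hat x\rangle$. These numbers are determined by the view, and $\sum_{k\in\mathcal A}\gamma_k=\langle\hat\vartheta,\hat x\rangle$.

**Lemma 4.** On $\mathcal G\cap\{n\le2\nu\}$, every $h\in[0,1/2]$ satisfies
$$\phi(\hat z)\ge\frac\varepsilon3+\Lambda h\beta\sum_{k\in\mathcal F}\gamma_k-\varepsilon\sum_{k\in\mathcal A}\gamma_k$$
for games. For minimization, the same bound holds after subtracting $\frac32\Lambda h^2$ from the right side.

*Proof.* Let $u=\beta\sum_{k\in\mathcal F}e_k-a$. By (G1) and $\beta^2|\mathcal F|\le1$, we have $\|u\|^2\le3$. For every index $l$,
$$\langle\tilde v_l,u\rangle\le2N\delta+\beta\,\mathbf 1\{l\in\mathcal F\}-\beta\,\mathbf 1\{l\notin\mathcal K_0\}\le\tau .$$
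So $hu\in\tilde{\mathcal C}$. For games, choosing $r=y=hu$ in (2) gives
$$\max_yf(\hat x,y)\ge\Lambda h\langle u,\hat x\rangle-\varepsilon\langle\bar v,\hat x\rangle .$$
For minimization we must take $y=0$, which costs an additional $\frac12\Lambda h^2\|u\|^2\le\frac32\Lambda h^2$.

By (G2), $\langle u,\hat x\rangle\ge\beta\sum_{\mathcal F}\gamma_k-\tau$. By (G1), $\|\bar v-\vartheta\|^2\le\tau$, and so $\langle\bar v,\hat x\rangle\le\sum_{\mathcal A}\gamma_k+\delta+\sqrt\tau$.

Finally, $\langle r,\bar v\rangle\le\tau$ on $\tilde{\mathcal C}$, and $0.9\le\|\bar v\|^2\le1.1$. Therefore
$$\min_xf(x,\hat y)\le f(\bar v/2,\hat y)\le\Lambda\tau-0.45\,\varepsilon .$$
Subtracting, and using $\Lambda\tau\le\varepsilon/100$, proves the lemma. ∎

The term $\frac32\Lambda h^2$ is the only difference between the two problems in this proof. It accounts for the different exponents.

*Proof of Theorem 2.* Choose
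$$h=\frac{\varepsilon}{q\Lambda\beta}=\frac{c_1}q\sqrt{\frac\nu H},$$
and choose $\nu$ and the attack as follows.

*Games.* Let $\nu=\max\{\alpha^2H,\ B^{2/3}H^{1/3}\}\in[B,H]$. If the first term is larger, use attack 1, which gives $h=c_1$. Otherwise use attack 2. On $\{n\le2\nu\}$ we then have $q\ge B/(2\nu)$, so $h\le2c_1$.

*Minimization.* Let $\nu=\alpha^2\sqrt H$ and use attack 1. We may assume $\nu\ge B$, since otherwise Lemma 2 suffices. Then $h=c_1H^{-1/4}$ and $\Lambda h^2=\sqrt2\,c_1\varepsilon$.

In every case, Lemmas 3 and 4 show that on $\mathcal G\cap\{n\le2\nu\}$ the real output has gap at least $\varepsilon/4+\Xi$, where
$$\Xi=\varepsilon\Big(\frac1q\sum_{k\in\mathcal F}\gamma_k-\sum_{k\in\mathcal A}\gamma_k\Big)\mathbf 1\{n\le2\nu\}.$$

By (4), $\Xi$ has mean zero given the view. Since $1/q\le N$ and $|\gamma_k|\le\|v_k\|+\|\hat\vartheta\|$, we have $(\mathbb E\,\Xi^2)^{1/2}\le C\varepsilon N^2$. Also, $n$ is at most $B$ plus a binomial variable of mean $\nu/8$, so $\mathbb P(n\le2\nu)\ge7/8$. Using $\phi\ge0$ and Cauchy–Schwarz on $\mathcal G^c$,
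$$\mathbb E[\phi(\hat z)\mathbf 1_{\mathcal G}\mid\mathcal E]\ge\frac\varepsilon4\Big(\frac78-\tau^2\Big)-C\varepsilon N^2\tau\ge\frac\varepsilon8 .$$

Since $\mathbb P(\mathcal E)\ge2/5$, some admissible instance and some fixed $\mathcal B$ give expected gap at least $\varepsilon/20$. Substituting $\nu$ and combining with Lemma 2 proves both claims. ∎

### C. A fixed number of agents

*Proof of Theorem 3.* Constants may now depend on $M$. Both lower bounds follow from Theorem 2, because $1+H\ge\min\{K,\kappa\sqrt T\}$.

For games with $K\le\kappa\sqrt T$, there are two cases. If $K=1+I$, use Theorem 1. If $K=T/n_0$, then $n_0\ge\kappa^2$, and Solve on the trusted samples has error at most $C\sigma D/\sqrt{n_0}$.

The remaining upper bounds share a first phase. Cut each agent's first half into $b$ pieces, run Solve on each piece, and let $z_i$ be the average of agent $i$'s results. Each normal $z_i$ has expected gap at most $C\Delta(T/b)$. The normal $z_i$ have a common mean and variance at most $D^2/b$, so their diameter $\varrho$ satisfies $\mathbb E\varrho^2\le CD^2/b$.

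Let $\mathcal S$ be a set of $M-B$ proposals of smallest diameter. It has diameter at most $\varrho$ and contains a normal proposal.

*Games with $K>\kappa\sqrt T$.* Output any member of $\mathcal S$. Since $\phi$ is $2LD$-Lipschitz, the expected gap is at most $C(\Delta(T/b)+LD^2/\sqrt b)$. Taking $b=\lceil\kappa\sqrt T\rceil$ gives $C\sigma D\sqrt\kappa\,T^{-1/4}$.

*Minimization.* Fix $x'\in\mathcal S$, estimate $f(x_i)-f(x')$ by Diff for each $x_i\in\mathcal S$, and output the proposal with the smallest estimate. If $K=T/n_0$, use the trusted samples. Otherwise use medians over panels with $U_0=16(M+I)$.

By (1), and by Lemma 1 in the second case, all estimation errors are at most $E\,\Delta(T/K)\,\varrho/D$ for a random variable $E$ with $\mathbb EE^2\le C$. Comparing the output with a normal member of $\mathcal S$ and applying Cauchy–Schwarz gives
$$\mathbb E\,\phi(\hat z)\le C\Big(\Delta(T/b)+\frac{\Delta(T/K)}{\sqrt b}\Big).$$
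Since $T/K\ge\kappa^2$, taking $b=\lceil\sqrt K\rceil$ gives $C\sigma DK^{1/4}/\sqrt T$. ∎

## VI. Conclusion

We determined how the optimal duality gap grows with the adversary's advance information. For a fixed number of agents, the growth is a square root for games and a fourth root for minimization. In games, trusted data help only once they outperform the agents' data on their own. Two questions remain open: the dependence on a growing $M$ when $I>\kappa\sqrt N$, and the rates when every sample function is itself convex-concave.
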